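# A Carathéodory Theorem for Measure-Preserving Maps and Applications

Claude

*Autonomous unpublished manuscript*

Let $\Omega$ be a bounded open convex subset of $\mathbb R^N$. We prove that, up to a rearrangement of the variable, every element of the closed convex hull of the measure-preserving maps of $\Omega$ is the average of $n$ such maps, for every $n\ge\max(N+1,n_0)$, where $n_0$ is a universal constant. Some elements require $N+1$ maps, so the result is optimal in all large dimensions. Equivalently, for the same $n$, the convex order characterizes the laws of the averages of $n$ arbitrarily dependent uniform random vectors in $\Omega$. We deduce optimality conditions, involving finitely many maps, for some problems with a convexity constraint.

*Keywords:* Measure-preserving maps, bistochastic measures, convex order, Carathéodory number, convexity constraint

## 1. Introduction

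Variational problems over the convex functions on a bounded open convex set $\Omega\subset\mathbb R^N$, such as the projection problem

$$\inf_{u\in H^1(\Omega),\ u\text{ convex}}\ \int_\Omega|\nabla u-q_0|^2\tag{1}$$

or the obstacle problem

$$\inf_{u\text{ convex},\ u\ge f}\ \int_\Omega u,\tag{2}$$

have multipliers built from the set $S$ of measure-preserving maps of $\Omega$. Following Brenier [3], Carlier and Lachand-Robert [6] showed that the polar cone of the gradients of convex functions is the closure of $\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$. They represented the elements of $\overline{\mathrm{co}}\,S$ by bistochastic measures, which in general spread each point over an infinite set. One would prefer to use finitely many maps. However, $\overline{\mathrm{co}}\,S$ is infinite-dimensional, and Carathéodory's theorem gives no bound on their number.

We show that such a bound exists, and that in large dimensions it is the Carathéodory number of $\mathbb R^N$ itself. There is a universal constant $n_0$ such that, for $n\ge\max(N+1,n_0)$, every $\tau\in\overline{\mathrm{co}}\,S$ can be written

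$$\tau\circ s_0=\frac{s_1+\dots+s_n}{n},\qquad s_0,s_1,\dots,s_n\in S.\tag{3}$$

On every $\Omega$, some $\tau$ requires $N+1$ maps. The rearrangement $s_0$ cannot be omitted when $N\ge2$. It can be omitted, at the cost of one more map and unequal weights, after an arbitrarily small contraction of $\tau$.

In probabilistic terms, (3) describes all the possible laws of a sum of $n$ uniform vectors with arbitrary dependence. For $N=1$ this description is due to Mao, Wang and Wang [13]; it holds for $n\ge3$ and fails for $n=2$. An asymptotic version as $n\to\infty$, for general laws on the line, is in [14]. To our knowledge, the description was not known for any finite $n$ when $N\ge2$. The particular case of a constant $\tau$, with $n\ge N+1$, is Open Problem 5 in Wang's survey [18].

Two other results are close in spirit. Hua, Song and Tudose [9] proved that a vector dominated in the convex order by a standard Gaussian is a *sum* of three standard Gaussians. Here we deal with averages, so that there is no loss of scale and the condition is both necessary and sufficient. Kadison and Pedersen [11] wrote operators of norm less than one as finite means of unitaries, which play the role of $S$ in the linear polar factorization.

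The results are stated in Section 2. Section 3 gives an approximate averaging inequality for log-concave measures. In Section 4 we make it exact by optimizing over the convex subsets of $\Omega$, and we prove (3). The rearrangement is removed in Section 5, and problems (1) and (2) are considered in Section 6.

## 2. Representation of the closed convex hull of measure-preserving maps

Throughout, $\Omega\subset\mathbb R^N$ is bounded, open and convex, with $|\Omega|=1$ after a dilation. We set

$$S:=\{s:\Omega\to\Omega\text{ measurable}:\ s\sharp \mathrm dx=\mathrm dx\},$$

and closures are taken in $L^2(\Omega)^N$. The barycenter of a measure $\nu$ or of a density $f$ is denoted by $b(\nu)$ or $b(f)$, and $b_\Omega$ is that of $\Omega$. We write $\bar x$ for the average of a finite family $(x_i)$, and $B_r$ for the closed ball of radius $r$ centered at $0$.

The following description is classical (see [17] for $N=1$, and [3]). We include a short proof.

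**Proposition 2.1.** *A field $\tau\in L^2(\Omega)^N$ belongs to $\overline{\mathrm{co}}\,S$ if and only if*

$$\int_\Omega u(\tau(x))\,\mathrm dx\le\int_\Omega u(x)\,\mathrm dx\quad\text{for every convex }u:\mathbb R^N\to\mathbb R.\tag{4}$$

**Proof.** Necessity follows from Jensen's inequality. Assume (4), and let $q$ take finitely many distinct values $q_j$ on sets $E_j$ of positive measure. By Brenier's theorem there is $u(x)=\max_j(q_j\cdot x-c_j)$ whose $j$-th cell in $\Omega$ has measure $|E_j|$. Choose $s\in S$ sending each $E_j$ into the $j$-th cell. On $E_j$ we have $q\cdot\tau\le u(\tau)+c_j$ and $q\cdot s=u(s)+c_j$, so (4) gives $\langle q,\tau\rangle\le\langle q,s\rangle$. Such fields $q$ are dense and $S$ is bounded, and we conclude by the Hahn–Banach theorem. □

Our main result is the following.

**Theorem 2.2.** *There is a universal constant $n_0$ with the following property. If $n\ge\max(N+1,n_0)$, then $\tau\in\overline{\mathrm{co}}\,S$ if and only if (3) holds for some $s_0,\dots,s_n\in S$.*

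*The map $s_0$ can be chosen independently of $\tau$. One can take $s_0=\mathrm{id}$ whenever there is a uniformly distributed $t_0:\Omega\to(0,1)$ which is independent of $\tau$.*

The proof is given in Section 4. Every probability measure on $\overline\Omega$ is of the form $\tau\sharp\mathrm dx$, so Proposition 2.1 allows a restatement.

**Corollary 2.3.** *Let $n\ge\max(N+1,n_0)$. A probability measure $\nu$ on $\overline\Omega$ is the law of $(X_1+\dots+X_n)/n$, for some random vectors $X_i$ each uniform in $\Omega$, if and only if $\int u\,\mathrm d\nu\le\int_\Omega u$ for every convex $u:\mathbb R^N\to\mathbb R$.*

Neither $N+1$ nor $s_0$ can be dispensed with.

**Proposition 2.4.** *Let $\Omega$ be as above.*

1. *There is $\tau\in\overline{\mathrm{co}}\,S$ such that no $\tau\circ s_0$, $s_0\in S$, is a convex combination of $N$ elements of $S$.*
2. *If $N\ge2$, then $\mathrm{co}\,S$ is not closed.*

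**Proof.** We start with an observation. Let $Q\subset\Omega$ be a convex body, and let $\tau$ map $Q$ into $Q$ and be the identity elsewhere. Assume that $\tau\circ s_0=\sum\alpha_is_i$ is a convex combination with all $\alpha_i>0$. For $u=\mathrm{dist}(\cdot,Q)$, the two sides of $u(\tau\circ s_0)\le\sum\alpha_iu(s_i)$ have the same integral, so they agree a.e. Hence $s_i\in Q$ a.e. on $A:=\{s_0\in Q\}$. Since $|A|=|Q|$, each $s_i$ sends Lebesgue measure on $A$ to Lebesgue measure on $Q$.

1. Let $Q$ be a simplex, and let $\tau$ equal its centroid on $Q$. Then (4) holds. If $\beta$ is a barycentric coordinate of $Q$, we have $\alpha_i\beta(s_i)\le1/(N+1)$ a.e. on $A$. The essential supremum of $\beta(s_i)$ on $A$ is $1$, so $\alpha_i\le1/(N+1)$ for every $i$.

2. Let $Q=I\times Q'$ be a cube, where $I$ is an interval, and let $c'$ be the center of $Q'$. Let $\sigma:Q\to I$ be an isomorphism between the normalized Lebesgue measures, and set $\tau=(\sigma,c')$ on $Q$. Again (4) holds.

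Assume that $\tau=\sum\alpha_is_i$. On $Q$, the first coordinates of the $s_i$ have the same law as their average $\sigma$. By strict convexity of $t^2$, they all equal $\sigma$. Since $\sigma$ is one-to-one, $s_i$ sends almost all of $Q$ into a graph over $I$, which is absurd. □

A similar obstruction occurs for the polar factorization of almost injective maps [4]. It disappears after a contraction.

**Theorem 2.5.** *Let $n\ge\max(N+1,n_0)$, $\tau\in\overline{\mathrm{co}}\,S$ and $0\le t<1$. Then $b_\Omega+t(\tau-b_\Omega)$ is a convex combination of $n+1$ elements of $S$.*

**Remark 2.6.** We have not computed $n_0$, and the value given by the proof is very large. The least admissible $n$ is exactly $N+1$ for $N\ge n_0-1$, and it is $3$ for $N=1$ by [13]. For $2\le N<n_0-1$ we only know that it lies between $N+1$ and $n_0$.

## 3. Log-concave measures

A probability measure is *log-concave* if it has a log-concave density on some affine subspace; Dirac masses are included. The log-concave probability measures carried by a given compact set form a weakly compact set [2]. This section is devoted to the following inequality.

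**Proposition 3.1.** *There is a universal integer $k_0\ge3$ with the following property. Let $k\ge\max(k_0,N/4)$, let $Q\subset\mathbb R^N$ be compact and convex, and let $\psi\in C(Q)$ be nonnegative. For every log-concave probability measure $\nu$ on $Q$, there are $x_1,\dots,x_k\in Q$ such that*

$$\bar x=b(\nu),\qquad\sum_{i=1}^k\psi(x_i)\le\Big(k+\frac13\Big)\int\psi\,\mathrm d\nu.$$

### 3.1. Conditioning on a sum

The letters $c,C$ denote positive universal constants, which may change from line to line. We use three known estimates.

First, if $\nu$ is log-concave and $T$ is a polynomial of degree at most $2$, then (Carbery and Wright [5])

$$\int|T|^{1/2}\,\mathrm d\nu\le A\quad\Longrightarrow\quad\int\exp\big(c|T|^{1/2}/A\big)\,\mathrm d\nu\le2.\tag{5}$$

Next, let $\nu$ be log-concave on $\mathbb R^d$ and *isotropic*, that is, with mean zero and identity covariance. Its Poincaré constant is at most $C\log(2d)$ (Klartag [12]), so that

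$$\int(|x|^2-d)^2\,\mathrm d\nu\le Cd\log(2d).\tag{6}$$

Finally, Paouris' inequality [16, 1] states that

$$\nu(|x|\ge t)\le e^{-ct}\quad\text{for }t\ge C\sqrt d.\tag{7}$$

By (5), the one-dimensional marginals of $\nu$ have bounded fourth moments. Since they have mean $0$ and variance $1$, there is a universal $c_1\in(0,1)$ such that

$$\nu(e\cdot x>c_1)\ge c_1\quad\text{for every unit vector }e.\tag{8}$$

Let $p_j$ be the density of the sum of $j$ independent vectors with law $\nu$; it is log-concave. If $m\ge2$ and $p_m(s)>0$, let $\Gamma_s$ be the law of $m$ such vectors conditioned to have sum $s$. It is exchangeable, and for $j<m$ its first $j$ components have the law

$$\frac{p_{m-j}(s-x_1-\dots-x_j)}{p_m(s)}\,\nu^{\otimes j}.\tag{9}$$

In particular, each component has the log-concave law $\nu_s:=\dfrac{p_{m-1}(s-x)}{p_m(s)}\,\nu$.

**Lemma 3.2.** *Let $\nu$ be isotropic and log-concave on $\mathbb R^d$.*

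1. *If $j\ge d/30$, then $p_j\ge e^{-Cj}\sup p_j$ on $B_{c_1j}$, and $\log p_j$ is $C$-Lipschitz on $B_{c_1j/2}$.*
2. *If $m\ge\max(2,d/10)$ and $|s|\le c_1m/6$, then $p_m(s)>0$. Moreover, for every polynomial $T$ of degree at most $2$ with $\|T\|_{L^2(\nu)}\le1$,*

$$\int\exp\big(c|T|^{1/2}\big)\,\mathrm d\nu_s\le2.\tag{10}$$

**Proof.** 1. Let $\Lambda=\sup p_j$. Integrating $\sqrt{p_j(x)p_j(x_0)}\le p_j(\frac{x+x_0}2)$ in $x$ gives $\int\sqrt{\Lambda p_j}\le2^d$. Hence the complement of the convex set $H=\{p_j>e^{-Kj}\Lambda\}$ has probability at most $2^de^{-Kj/2}$.

If some point of $B_{c_1j}$ lies outside $H$, then a half-space $\{e\cdot x>c_1j\}$, $|e|=1$, misses $H$. By (8), this half-space has probability at least $c_1^j$. This is impossible for a large universal $K$. The Lipschitz bound follows from the concavity of $\log p_j$.

2. Let $j=\lfloor m/2\rfloor\ge m/3$. By Chebyshev's inequality, $|B_{\sqrt{2jd}}|\sup p_j\ge1/2$. Part 1 and $d\le30j$ then give

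$$\int_{B_{c_1j/2}}p_j\ge\tfrac12e^{-Cj}(c_1/16)^d\ge e^{-C'j}.$$

For $y\in B_{c_1j/2}$ we have $|s-y|\le c_1(m-j)$, so part 1 also gives

$$p_m(s)\ge\int_{B_{c_1j/2}}p_{m-j}(s-y)\,p_j(y)\,\mathrm dy\ge e^{-Cm}\sup p_{m-j}.$$

The density in (9) is therefore at most $e^{Cm}$. Let $\omega=c|T|^{1/2}$, so that $\int e^\omega\,\mathrm d\nu\le2$ by (5). Exchangeability and Jensen's inequality, used as in [7], yield

$$\exp\Big(j\int\omega\,\mathrm d\nu_s\Big)\le\int e^{\omega(x_1)+\dots+\omega(x_j)}\,\mathrm d\Gamma_s\le e^{Cm}2^j.$$

Thus $\int|T|^{1/2}\,\mathrm d\nu_s\le C$, and (10) follows from (5) applied to $\nu_s$. □

### 3.2. Points with zero sum

We need an elementary selection lemma.

**Lemma 3.3.** *Let $\pi$ be a probability measure on a compact set $E\subset B_r$, let $\chi\in C(E)$ and $j\ge1$. There are $x_1,\dots,x_j\in E$ such that*

$$\sum_i\chi(x_i)\le j\int\chi\,\mathrm d\pi,\qquad\Big|\sum_ix_i-j\,b(\pi)\Big|\le(\sqrt j+2)\,r.$$

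**Proof.** Cut $\pi$ at the quantiles of $\chi$. This gives $\pi=\frac1j\sum\pi_i$, where the $\pi_i$ are probability measures and $\chi\le\int\chi\,\mathrm d\pi_{i+1}$ holds $\pi_i$-a.e. for $i<j$.

Independent samples $x_i$ of the $\pi_i$ satisfy $\mathbb E|\sum x_i-j\,b(\pi)|^2\le jr^2$. Choose a realization for which this square is at most $jr^2$ and the inequalities on $\chi$ hold. Then replace $x_j$ by a minimizer of $\chi$ on $E$, where $\chi\le\int\chi\,\mathrm d\pi_1$. □

The next lemma contains the main estimate. Its assumption (11) says that $\chi\nu$ belongs to the polar cone of convex functions.

**Lemma 3.4.** *The following holds for all sufficiently large $k$ and all $1\le d\le4k$. Let $\nu$ be isotropic and log-concave on $\mathbb R^d$, with compact support $Q$. Let $\chi\in C(Q)$ satisfy $\chi(x)\ge-(1+|x|)$ and*

$$\int\chi h\,\mathrm d\nu\le0\quad\text{for every convex }h:\mathbb R^d\to\mathbb R.\tag{11}$$

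*Then there are $x_1,\dots,x_k\in Q$ with $\sum x_i=0$ and $\sum\chi(x_i)\le1/k$.*

**Proof.** All inequalities below hold for $k$ larger than a universal constant. We call a quantity *negligible* if it is $O(k^{-10})$, with a universal constant.

Write $k=2m+k'$ with $k^{0.8}\le k'<k^{0.8}+2$, and set

$$\sigma^2=k^{0.9},\qquad R=k^{0.96},\qquad r=3\sqrt k,\qquad P(x)=|x|^2-d,$$

$$E=\{|P|\le k^{0.6}\}\subset B_r,\qquad\omega(x)=\exp\frac{P(x)+k^{0.6}}{2\sigma^2}.$$

Let $\gamma$ be the centered Gaussian density with covariance $\sigma^2I$, and let $Z=\int_{B_R}\gamma$. Then $1-Z\le2^{d/2}e^{-R^2/4\sigma^2}$ is negligible.

Lemma 3.2 applies to every $s\in B_{4R}$. By (6) we have $\|P\|_{L^2(\nu)}\le k^{0.55}$, so (10) gives

$$\int\exp\big(c\,k^{-0.275}|P|^{1/2}\big)\,\mathrm d\nu_s\le2.$$

Outside $E$, the exponent is at least $ck^{0.025}$. On $B_{k^{0.6}}\setminus E$ we also have $\log\omega\le k^{-0.9}|P|\le k^{-0.3}|P|^{1/2}$, which is less than half of that exponent. Hence, for $s\in B_{4R}$,

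$$\nu_s(E^c)+\int_{B_{k^{0.6}}\setminus E}\omega\,\mathrm d\nu_s\le4\exp(-ck^{0.025}).\tag{12}$$

*Step 1: a convex test function.* Fix $a\in B_R$ and define

$$w(x)=\frac1Z\int_{|s-a|\le R}\gamma(s-a)\,\frac{p_{m-1}(s-x)}{p_m(s)}\,\mathrm ds.$$

Define $w^+$ by the same formula, with the integral taken over $|s-a|\le3R$. Both $w\nu$ and $w^+\nu$ are mixtures of measures $\nu_s$ with $s\in B_{4R}$. Their masses are $1$ and at most $1/Z$, respectively. For $x\in B_R$, set

$$V(x)=\frac{\omega(x)}Z\int_{|z-a|\le2R}\gamma(z+x-a)\,\frac{p_{m-1}(z)}{p_m(z+x)}\,\mathrm dz.$$

For fixed $z$, the function $\omega(x)\gamma(z+x-a)$ is the exponential of an affine function of $x$, and $1/p_m(z+x)$ is log-convex. Therefore $V$ is convex on $B_R$. The change of variable $s=z+x$ gives

$$\omega w\le V\le\omega w^+\quad\text{on }B_R.\tag{13}$$

Let $x\in B_{2r}$ and $s\in B_{4R}$. Since $\nu(B_r)\ge1/2$, the Lipschitz bound of Lemma 3.2 gives

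$$p_m(s)\ge\int_{B_r}p_{m-1}(s-y)\,\mathrm d\nu(y)\ge\tfrac12e^{-Cr}p_{m-1}(s-x).$$

Consequently $L:=\sup_{B_{2r}}V\le e^{C\sqrt k}$. We now define on $\mathbb R^d$ the nonnegative convex function

$$W(x)=\inf_{y\in B_R}\big\{V(y)+L|x-y|\big\}.$$

It satisfies $W\le V$ on $B_R$ and $W\le L(1+|x|)$ everywhere. As $V\ge0$, the subgradients of $V$ at points of $B_r$ have norm at most $L/r$. Thus $W=V$ on $B_r$, and (13) gives

$$w\le W\le e^{k^{-0.3}}w^+\quad\text{on }E.\tag{14}$$

Moreover,

$$\int_{E^c}(1+|x|)\,W\,\mathrm d\nu\quad\text{is negligible}.\tag{15}$$

On $B_{k^{0.6}}\setminus E$ this follows from (12) and (13). Outside $B_{k^{0.6}}$ it follows from (7) and $W\le e^{C\sqrt k}(1+|x|)$.

*Step 2: $2m$ points with sum $2a$.* Let $\xi$ have the density $\gamma1_{B_R}/Z$. Given $\xi$, draw independently two groups of $m$ points, with laws $\Gamma_{a+\xi}$ and $\Gamma_{a-\xi}$. The $2m$ points have sum $2a$. Since $\xi$ is symmetric, each of them has the law $w\nu$.

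Let $\theta$ be the probability that all these points lie in $E$. By (12), $1-\theta$ is negligible. Conditioned on this event, the points have a common law $\bar w\nu$, with $\bar w\le w1_E/\theta$.

Define $\lambda$ by

$$\lambda\int_EW\,\mathrm d\nu=1+\frac{k'}{2m}.$$

By (14), $\theta\le\int_EW\,\mathrm d\nu\le e^{k^{-0.3}}/Z$. Since $k^{-0.2}\le k'/2m\le2k^{-0.2}$, we get $1/\theta\le\lambda\le2$. It follows that

$$\pi_a:=\frac{2m}{k'}\,(\lambda W-\bar w)\,1_E\,\nu$$

is a probability measure on $E\cap Q$, and that $\pi_a\le(6m/k')\,w^+\nu$. For every unit vector $e$, (10) then gives $\int(e\cdot x)^2\,\mathrm d\pi_a\le Ck^{0.2}$. In particular,

$$|b(\pi_a)|\le k^{0.11}.\tag{16}$$

We apply (11) with $h=2m\lambda W$. The lower bound on $\chi$ and (15) give

$$2m\int\chi\bar w\,\mathrm d\nu+k'\int\chi\,\mathrm d\pi_a\le2m\lambda\int_{E^c}(1+|x|)W\,\mathrm d\nu\le\frac1k.$$

Hence, for every $a\in B_R$, there are $2m$ points of $Q$ with

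$$\sum x_i=2a,\qquad\sum\chi(x_i)\le\frac1k-k'\int\chi\,\mathrm d\pi_a.\tag{17}$$

*Step 3: the remaining points.* Let $\pi^*$ minimize $\int\chi\,\mathrm d\pi$ among the probability measures on $E\cap Q$ with $|b(\pi)|\le k^{0.11}$. This set is compact, and by (16) it contains every $\pi_a$.

Lemma 3.3 provides $k'$ points $x_i'$ with $\sum\chi(x_i')\le k'\int\chi\,\mathrm d\pi^*$ and

$$\Big|\sum x_i'\Big|\le k'k^{0.11}+(\sqrt{k'}+2)r\le2R.$$

We add to them the points given by (17) for $a=-\frac12\sum x_i'$. The resulting $k$ points have sum zero. Since $\int\chi\,\mathrm d\pi^*\le\int\chi\,\mathrm d\pi_a$, the values of $\chi$ at these points add up to at most $1/k$. □

### 3.3. Proof of Proposition 3.1

We obtain (11) by optimizing over log-concave measures, an idea which comes from the localization method [8]. Let $\kappa=k+1/3$, and for $y\in Q$ let

$$\psi_k(y)=\min\Big\{\sum_{i=1}^k\psi(x_i):\ x_i\in Q,\ \bar x=y\Big\}.$$

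This function is nonnegative and lower semicontinuous.

Assume that $\psi_k(y_0)>\kappa\int\psi\,\mathrm d\nu_0$ for some log-concave $\nu_0$ with barycenter $y_0$. There is then a function $F(y)=\alpha-\beta|y-y_0|^2$ with $F\le\psi_k$ on $Q$ and $F(y_0)>\kappa\int\psi\,\mathrm d\nu_0$. Let $\nu$ maximize

$$F(b(\nu))-\kappa\int\psi\,\mathrm d\nu$$

among the log-concave probability measures on $Q$. Put $b=b(\nu)$ and $M=\int\psi\,\mathrm d\nu$. The maximum is positive, so

$$\psi_k(b)>\kappa M.\tag{18}$$

If $M=0$ or $\nu$ is a Dirac mass, then $\psi(b)=M$, because the support of $\nu$ is convex. This contradicts (18), so we may exclude these cases.

For $h$ convex and $t\ge0$, the normalization of $e^{-th}\nu$ is log-concave. Differentiating at $t=0$, we obtain $\int(\psi-\ell)h\,\mathrm d\nu\le0$, where

$$\ell(x)=M+\kappa^{-1}\nabla F(b)\cdot(x-b).$$

Choose coordinates on the affine hull of the support in which $\nu$ is isotropic. The dimension is at most $N\le4k$. In these coordinates, write $\ell(x)=M-\rho\,e\cdot x$ with $\rho\ge0$ and $|e|=1$. Taking $h=(e\cdot x)_+$ and using (8), we find

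$$0\le\int\psi h\,\mathrm d\nu\le\int\ell h\,\mathrm d\nu\le M-c_1^3\rho.$$

Therefore $\chi=c_1^3(\psi-\ell)/M$ satisfies the assumptions of Lemma 3.4. That lemma gives $k$ points with average $b$ and

$$\sum\psi(x_i)\le kM+\frac{M}{c_1^3k}\le\kappa M,$$

provided $k_0$ is large enough. This contradicts (18). □

## 4. Averages of measure-preserving maps

A *cap* of a convex body $Q$ is a set of positive volume obtained by intersecting $Q$ with a closed half-space. The next lemma uses the Ulam floating bodies of [10].

**Lemma 4.1.** *Every $z\in\partial Q$ is a limit of barycenters of caps whose volumes tend to zero.*

**Proof.** For $0<\delta<|Q|$, consider the compact convex subset of $Q$

$$Q_\delta=\Big\{b(f):\ 0\le f\le1_Q,\ \int f=\delta\Big\}.$$

A boundary point of $Q_\delta$ maximizes a nonzero linear form on $Q_\delta$. The only maximizing $f$ is the indicator of a cap of volume $\delta$, so every boundary point is the barycenter of such a cap.

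The set $Q_\delta$ contains the barycenter $z_\delta$ of $z+t(Q-z)$, where $t^N|Q|=\delta$. Since $z$ is not interior to $Q_\delta$, the segment $[z_\delta,z]$ meets $\partial Q_\delta$. Finally, $z_\delta\to z$ as $\delta\to0$. □

From now on, $n_0=4k_0+1$. The following proposition is the dual form of Theorem 2.2.

**Proposition 4.2.** *Let $N\ge2$ and $n\ge\max(N+1,n_0)$. Let $\varphi\in C(\overline\Omega)$ and $F\in C^1(\mathbb R^N)$ satisfy*

$$F(\bar x)<\frac1n\sum_{i=1}^n\varphi(x_i)\quad\text{for all }x_1,\dots,x_n\in\overline\Omega.\tag{19}$$

*For bounded $f\ge0$ on $\Omega$, set $\mathcal E(f)=F(b(f))\int f-\int\varphi f$, with $\mathcal E(0)=0$. If $Q\subset\overline\Omega$ is compact and convex, and $f_1,\dots,f_J\ge0$ satisfy $\sum f_j=1_Q$ a.e., then $\sum_j\mathcal E(f_j)\le0$.*

**Proof.** Assume the contrary, and let $J$ be the least integer for which the conclusion fails. The functional $\mathcal E$ is weak$*$ continuous on bounded sets. By Blaschke's selection theorem, $\sum\mathcal E(f_j)$ attains its maximum over all admissible $(Q,f_1,\dots,f_J)$.

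Fix a maximizer. Since $J$ is minimal, every $f_j$ has positive mass, and in particular $Q$ is a convex body. Let $y_j=b(f_j)$, and let $\ell_j$ be the affine function tangent to $F$ at $y_j$. For perturbations $\eta$ with $f_j+\eta\ge0$, we have

$$\mathcal E(f_j+\eta)=\mathcal E(f_j)+\int(\ell_j-\varphi)\,\eta+o(\|\eta\|_{L^1}).\tag{20}$$

*Step 1: the functions $\ell_j$ coincide.* We may transfer a small part of $f_j$ to any $f_i$. By (20), it follows that $\ell_j=\max_i\ell_i$ a.e. on $\{f_j>0\}$.

Group the indices according to the affine function $\ell_j$. Distinct affine functions agree only on a null set. Hence the sum of the $f_j$ in one group is a.e. the indicator of the convex set $Q\cap\{\ell_j=\max_i\ell_i\}$. If there were several groups, each would have fewer than $J$ elements and would contribute a nonpositive amount to $\sum\mathcal E(f_j)$. This is impossible, so all the $\ell_j$ equal one affine function $\ell$.

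*Step 2: removing caps.* If $D$ is a small cap of $Q$, the functions $f_j1_{Q\setminus D}$ are admissible. By (20),

$$\int_D(\varphi-\ell)\le o(|D|).$$

We apply this to the caps of Lemma 4.1 and take a weak limit of their uniform probability measures. For every $z\in\partial Q$ we obtain a log-concave probability measure $\nu^z$ on $Q$ with

$$b(\nu^z)=z,\qquad\int(\varphi-\ell)\,\mathrm d\nu^z\le0.$$

Let $v$ minimize $\varphi-\ell$ on $Q$, and let $-M\le0$ be the minimum. The function $\psi=\varphi-\ell+M$ satisfies

$$\psi\ge0\text{ on }Q,\qquad\psi(v)=0,\qquad\int\psi\,\mathrm d\nu^z\le M\quad\text{for all }z\in\partial Q.\tag{21}$$

*Step 3: the role of $N+1$.* The function $g(x)=\inf\{t>0:\ x\in v+t(Q-v)\}$ is convex on $Q$. Since $|\{g\le t\}|=t^N|Q|$ for $0<t\le1$, its mean value on $Q$ is $N/(N+1)$. By Jensen's inequality,

$$\sum_jg(y_j)\int f_j\le\int_Qg.$$

Hence $g(y_j)\le N/(N+1)\le(n-1)/n$ for some $j$. With $k=n-1$, this means that

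$$ny_j=v+ky\quad\text{for some }y\in Q.\tag{22}$$

*Step 4: conclusion.* Let $k_1=k_2=\lfloor k/3\rfloor$ and $k_3=k-2k_1$. Then $k_3\le2k_1$, and each $k_i$ is at least $k/4\ge\max(k_0,N/4)$.

Let $z_3$ be a point of $\partial Q$ nearest to $y$. The closed ball of center $y$ and radius $|y-z_3|$ lies in $Q$, so

$$y'=y+\frac{k_3}{2k_1}(y-z_3)\in Q.$$

The point $y'$ is the midpoint of two points $z_1,z_2\in\partial Q$. This is trivial if $y'\in\partial Q$. Otherwise it follows from the intermediate value theorem on the sphere of directions, which is connected because $N\ge2$. We thus have

$$k_1z_1+k_2z_2+k_3z_3=ky.$$

For $i=1,2,3$, Proposition 3.1 and (21) provide $k_i$ points of $Q$ with average $z_i$, on which the values of $\psi$ add up to at most $(k_i+\frac13)M$. We add the point $v$ to these three families. By (22) we obtain $n$ points with average $y_j$, and

$$\sum\psi(x_i)\le(k+1)M=nM.$$

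In other words, $\frac1n\sum\varphi(x_i)\le\ell(y_j)=F(y_j)$. This contradicts (19). □

**Proof of Theorem 2.2.** If (3) holds, Jensen's inequality gives (4), and so $\tau\in\overline{\mathrm{co}}\,S$.

For the converse, let $\mathcal D$ be the set of the laws of $\bar x$ under the probability measures on $\overline\Omega^{\,n}$ whose marginals all equal $\mathrm dx$. This set is weakly compact. We claim that $\tau\sharp\mathrm dx\in\mathcal D$ for every $\tau\in\overline{\mathrm{co}}\,S$. The case $N=1$ follows from the case $N=2$, applied to $(\tau(x_1),x_2)$ on $\Omega\times(0,1)$. We therefore assume that $N\ge2$.

By approximation, it suffices to treat the conditional expectation of a convex combination $\sum\alpha_is_i$ on a finite partition $(E_j)$ of $\Omega$. Let $f_j$ be the density of $\sum_i\alpha_i\,s_i\sharp(1_{E_j}\mathrm dx)$. Then $\sum f_j=1_\Omega$, and the law under consideration is

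$$\nu=\sum_j\Big(\int f_j\Big)\,\delta_{b(f_j)}.$$

To each probability measure $\Gamma$ on $\overline\Omega^{\,n}$, associate the pair formed by the average of its marginals and the law of $\bar x$. These pairs form a weakly compact convex set. If $(\mathrm dx,\nu)$ belongs to it, symmetrizing $\Gamma$ shows that $\nu\in\mathcal D$. Otherwise, the Hahn–Banach theorem gives $\varphi,F\in C(\overline\Omega)$ such that

$$\int F\,\mathrm d\nu-\int_\Omega\varphi>\max_{\overline\Omega^{\,n}}\Big(F(\bar x)-\frac1n\sum\varphi(x_i)\Big).$$

After adding a constant to $F$ and approximating it uniformly, we may assume that $F$ is a polynomial, that the left side is positive and that the right side is negative. Then (19) holds, while the left side equals $\sum\mathcal E(f_j)$. This contradicts Proposition 4.2 and proves the claim.

Now let $\Gamma$ have marginals $\mathrm dx$, with $\bar x$ distributed as $\tau\sharp\mathrm dx$. Disintegrate $\Gamma$ with respect to $\bar x$ into measures $\Gamma^y$. Choose a measurable map

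$$T=(T_1,\dots,T_n):\overline\Omega\times(0,1)\to\overline\Omega^{\,n}$$

such that $T(y,\cdot)\sharp\mathrm dt=\Gamma^y$. Fix a measure-preserving map $(s_0,t_0):\Omega\to\Omega\times(0,1)$, which does not depend on $\tau$. The maps $s_i=T_i(\tau\circ s_0,t_0)$ belong to $S$ and satisfy (3).

If $t_0$ is uniform and independent of $\tau$, we take $s_i=T_i(\tau,t_0)$ instead. □

## 5. Removing the rearrangement

By the last assertion of Theorem 2.2, we only need to make room for an independent variable. One measure-preserving map is enough for this.

**Lemma 5.1.** *For every measurable $v:\Omega\to\mathbb R^N$, there are $s\in S$ and a uniformly distributed $t_0:\Omega\to(0,1)$ which is independent of $v-s$.*

**Proof.** Partition $\Omega$ into countably many half-open dyadic cubes. Let $Q$ be one of them, with side $\delta$, endowed with its uniform probability measure. For $\xi\in\mathbb Z^N$, let $g_\xi=\exp(2\pi i\,\xi\cdot v/\delta)$.

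By Lyapunov's convexity theorem, we can choose successively functions $\varepsilon_1,\varepsilon_2,\dots:Q\to\{-1,1\}$ such that

$$\int_A\varepsilon_j\,g_\xi=0\quad\text{whenever }|\xi|_\infty\le j,$$

for every atom $A$ of the partition generated by $\varepsilon_1,\dots,\varepsilon_{j-1}$. The case $\xi=0$ shows that the $\varepsilon_j$ are independent symmetric signs. Moreover, $g_\xi$ is orthogonal to every finite product of distinct signs whose largest index is at least $\max(1,|\xi|_\infty)$.

Let $(e_a)$ be the canonical basis, let $j(h,a)=2(N(h-1)+a)$, and set

$$Y=\sum_{h\ge1}\sum_{a=1}^N\frac{\varepsilon_{j(h,a)}}{4h}\,e_a,\qquad U=\sum_{h\ge1}2^{-h}\varepsilon_{2h-1}.$$

Both series converge a.e. The variable $U$ is uniform on $(-1,1)$ and independent of $Y$.

Given $\xi\ne0$, choose $a$ with $|\xi_a|=|\xi|_\infty=:h$. Then $e^{2\pi i\,\xi\cdot Y}$ is the product of $\varepsilon_{j(h,a)}$ and of a bounded function of the other signs. We expand the latter in products of signs. Since $j(h,a)\ge h$, we get

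$$\int_Qg_\xi\,e^{2\pi i\,\xi\cdot Y}=0.$$

Hence $v+\delta Y$ is uniform modulo $\delta\mathbb Z^N$. Let $s$ be its representative in $Q$. Doing this on every cube defines $s\in S$, and defines $U$ on all of $\Omega$.

For any Borel function $\beta$, the set $Q\cap\{U=\beta(v-s)\}$ is contained in the union of the sets $Q\cap\{U=\beta(\delta z-\delta Y)\}$, $z\in\mathbb Z^N$. These sets are null by independence. Therefore the conditional law of $U$ given $v-s$ has almost surely no atom. Its distribution function, evaluated at $U$, is the required $t_0$. □

**Proof of Theorem 2.5.** We may assume that $b_\Omega=0$. Let $\varepsilon=(1-t)/n$, and apply Lemma 5.1 to $v=t\tau/\varepsilon$. The field

$$\tau':=\frac{t\tau-\varepsilon s}{1-\varepsilon}=\frac t{1-\varepsilon}\,\tau+\frac{(n-1)\varepsilon}{1-\varepsilon}\cdot\frac{-s}{n-1}$$

is then independent of $t_0$, and the two coefficients on the right add up to $1$.

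Corollary 2.3 with $\nu=\delta_0$ shows that $-s/(n-1)$ has the law of an average of $n-1$ uniform vectors. It therefore satisfies (4), and so $\tau'\in\overline{\mathrm{co}}\,S$. By Theorem 2.2, $\tau'=\frac1n\sum s_i$ with $s_i\in S$. Thus

$$t\tau=\varepsilon s+\frac{1-\varepsilon}n\sum_{i=1}^ns_i.\qquad\square$$

## 6. Euler-Lagrange equations

In this section $n\ge\max(N+1,n_0)$. We begin with the obstacle problem (2), where $f\in C(\overline\Omega)$ and $u$ ranges over the integrable convex functions on $\Omega$.

**Proposition 6.1.** *One has*

$$\inf_{u\text{ convex},\ u\ge f}\int_\Omega u=\max_{s_1,\dots,s_n\in S}\int_\Omega f\Big(\frac{s_1+\dots+s_n}n\Big).\tag{23}$$

*An admissible $u$ solves (2) if and only if there are $s_1,\dots,s_n\in S$, with average $\bar s$, such that*

$$f(\bar s)=u(\bar s)=\frac1n\sum_{i=1}^nu(s_i)\quad\text{a.e. in }\Omega.\tag{24}$$

**Proof.** For admissible $u$ and $s_i\in S$, we have

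$$f(\bar s)\le u(\bar s)\le\frac1n\sum u(s_i).\tag{25}$$

Integration gives the inequality $\ge$ in (23).

For the converse we use the classical duality for the convex order (see [15]). Let $\nu$ range over the probability measures on $\overline\Omega$, and $h$ over the convex functions on $\mathbb R^N$. The minimax theorem gives

$$\max_\nu\inf_h\Big(\int(f-h)\,\mathrm d\nu+\int_\Omega h\Big)=\inf_h\Big(\max_{\overline\Omega}(f-h)+\int_\Omega h\Big).$$

The right side is at least the infimum in (23). The left side is the maximum of $\int f\,\mathrm d\nu$ over the measures dominated by $\mathrm dx$ in the convex order. By Theorem 2.2, these measures are exactly the $\bar s\sharp\mathrm dx$, which proves (23).

Finally, $u$ is optimal if and only if (25) is an equality a.e. for some $s_1,\dots,s_n$. □

Formula (23) can also be read from right to left. Consider an $n$-marginal transport problem with uniform marginals on $\Omega$, whose cost is any continuous function of the average. In our range of $n$, its value is that of a single problem with a convexity constraint, and does not depend on $n$.

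We turn to the projection problem (1), with $q_0\in L^2(\Omega)^N$. By [6, Theorem 3.1], its solution $u$ is characterized by $q_0=\nabla u+p$, where $p$ lies in the closure of $\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$ and $\lang p,\nabla u\rang=0$. In the case studied in [6, Section 4.2], the bistochastic measure can now be replaced by finitely many maps.

**Proposition 6.2.** *Assume that $p\ne0$ and $p\in\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$. There are $\lambda>0$ and $s_0,\dots,s_n\in S$ such that*

$$q_0\circ s_0=\nabla u\circ s_0+\lambda\sum_{i=1}^n(s_i-s_0),$$

*and $u$ is affine on the convex hull of $s_0(x),\dots,s_n(x)$ for a.e. $x$.*

**Proof.** Write $p=n\lambda(\tau-\mathrm{id})$ with $\tau\in\overline{\mathrm{co}}\,S$, and apply Theorem 2.2. This gives the equation. The functions

$$u(s_i)-u(s_0)-\nabla u(s_0)\cdot(s_i-s_0)$$

are nonnegative, and the integral of their sum is $-\lambda^{-1}\langle p,\nabla u\rangle=0$. They therefore vanish a.e. Thus $u$ agrees with one supporting affine function at $s_0(x),\dots,s_n(x)$, and hence on their convex hull. □

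The assumption on $p$ in Proposition 6.2 is a real restriction, since $\mathbb R_+\overline{\mathrm{co}}(S-\mathrm{id})$ is not closed in general [6, Corollary 2.4]. Proposition 6.1 needs no assumption of this kind.
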